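\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[The free mesh DG method for singular and chattering controls]
{High order convergence of the free mesh discontinuous Galerkin method for singular and chattering controls under a generalized Legendre--Clebsch condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M25, 49N60, 65L60, 65L50, 41A25}


\begin{abstract}
We study the discontinuous Galerkin method for smooth control-affine problems with box constraints, when the cost is minimized globally over the control and the mesh. We assume a strengthened generalized Legendre--Clebsch condition of any order, including the commutation relations that define the order, at the times where zeros of the switching functions accumulate. The optimal control may chatter, and its singular arcs may touch the bounds. With $N$ cells, controls of degree $k$ and states of degree $(k+1)(2k+1)$, the error in the cost is $O(N^{-2k-2})$. For analytic data and growing degree, it is $O(\exp(-cN^{\kappa}))$ for some $c,\kappa>0$. An explicit convex example shows that such rates can be lost if the Legendre--Clebsch coefficient vanishes at a single time.
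\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper concerns the accuracy of discontinuous Galerkin (DG) methods for optimal control problems (OCPs) whose solutions are discontinuous. The problem is
\begin{equation}\label{main_eq1}
\mbox{Minimize } j(u):=\Phi(x(T))
\end{equation}
subject to
\begin{equation}\label{main_eq2}
\left\{\begin{aligned}
x'(t)&=f_0(x(t))+\sum_{i=1}^m u_i(t)f_i(x(t))\quad\mbox{a.e. on } I:=[0,T],\\
x(0)&=x_0,\\
u&\in\U_{ad}:=\{u\in L^\infty(I;\R^m): |u_i|\le 1 \mbox{ for } 1\le i\le m\}.
\end{aligned}\right.
\end{equation}
The data $f_i:\R^d\to\R^d$ and $\Phi:\R^d\to\R$ are of class $C^\infty$, and all admissible trajectories are assumed to exist on $I$ and to stay in one bounded set. Other boxes, time dependent data and running costs affine in $u$ are reduced to this form by scaling and by adding state variables.

High order methods tend to lose their order on such problems. Henriques et al.\ \cite{HLE} proposed to recover it by combining a high order DG method with mesh refinement; see also \cite{PR} for a related collocation method. Choi and Choi \cite{CC} analyzed the DG method of any degree for nonlinear OCPs, and Hager et al.\ \cite{HHMRW} analyzed $hp$ collocation. These analyses assume that the second variation is coercive in $L^2$, which never happens for \eqref{main_eq1}--\eqref{main_eq2}. Their rates are also limited by the regularity of the state and the adjoint state. For control-affine problems, we mention the analysis of the Euler scheme in \cite{AFS18}, the second order scheme for linear-quadratic bang-bang problems in \cite{SV18}, and the first order estimate for controls with a prescribed bang-singular-bang structure in \cite{Fel16}.

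If the optimal control has finitely many smooth arcs, it is enough to put nodes at the junctions. The difficulty is that it may have infinitely many. Chattering at the junction with a singular arc of order two is described by the theory of Zelikin and Borisov \cite{ZB94}, when the singular control lies strictly between the bounds. Chattering can be stable under perturbation \cite{Kup90}, and for generic single-input systems the switching times of time-optimal controls are at worst finitely iterated accumulations \cite{BS}. Caponigro et al.\ \cite{CGPT} estimate the cost of suppressing chattering under controllability assumptions, when the switching times form one sequence converging at a known rate. They also review the exponential truncation estimates known for perturbations of Fuller's problem. We know of no comparable description for singular arcs of arbitrary order, in several inputs at once, whose controls may touch the bounds.

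We show that the approximation problem can be solved without such a description. Our hypothesis, Assumption 1 below, is a strengthened generalized Legendre--Clebsch condition together with the commutation relations that define its order. It is imposed only where zeros of the switching functions accumulate. Under it we prove that, up to an error $\delta$ in $L^1$, an extremal control consists of $O(\delta^{-\ep})$ uniformly smooth pieces for every $\ep>0$. For analytic data the number of pieces is bounded by a power of $\log(1/\delta)$. Hence the DG method with a free mesh reaches every algebraic order in the cost, and a rate $\exp(-cN^\kappa)$ for analytic data. We assume nothing about the number or the order of the arcs, and we use neither strict complementarity nor a second order sufficient condition. The convergence results concern global minimizers of the discrete problem; we do not analyze an algorithm for computing them.

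The proof rests on an alternative. Where some switching function has few zeros, the corresponding input is piecewise constant and can be eliminated. Where all of them have many zeros, an energy estimate shows that the extremal approaches a smooth singular arc geometrically in the number of zeros. This decay is interrupted only where a singular control crosses or approaches a bound, and we count these interruptions. We borrow the transformation of Goh \cite{Goh66}, exponential weights in the style of Agmon \cite{Ag82}, and the use of Noetherianity to bound numbers of zeros, which appears in control theory in \cite{Sus79}.

We write $[a,b]=Db\,a-Da\,b$ for the Lie bracket and $\osc_P w=\sup_Pw-\inf_Pw$. The constants $c,C>0$ may depend on the data and on the extremal, but not on $N$, on the accuracy $\delta$, or on the subintervals under discussion.

Section \ref{sec-2} contains the discretization and the main results. In Section \ref{sec-3}, we put the state and adjoint equations in a normal form. Section \ref{sec-4} contains the energy estimate and the counting argument. The convergence results are proved in Section \ref{sec-5}, and Section \ref{sec-6} gives the example. Two auxiliary lemmas are proved in Appendices \ref{app_a} and \ref{app_b}.

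\section{DG formulation}\label{sec-2}

Given integers $N\ge1$ and $k\ge0$, we set
\[
h:=2T/N,\qquad r:=(k+1)(2k+1).
\]
Let $\D_{N,k}$ be the set of pairs consisting of a mesh $0=t_0\le t_1\le\dots\le t_N=T$ with $h_n:=t_n-t_{n-1}\le h$, and a control $u\in\U_{ad}$ that is a polynomial of degree at most $k$ on each $I_n=(t_{n-1},t_n)$. Empty cells are ignored, and we denote the pair simply by $u$. The discrete state $x_h$ is a polynomial of degree at most $r$ on each cell, with $x_h(0^-)=x_0$ and
\begin{equation}\label{eq-dg}
\int_{I_n}\Big(x_h'-f_0(x_h)-\sum_{i=1}^mu_if_i(x_h)\Big)\cdot\varphi\,dt+\big(x_h(t_{n-1}^+)-x_h(t_{n-1}^-)\big)\cdot\varphi(t_{n-1}^+)=0
\end{equation}
for all polynomials $\varphi$ of degree at most $r$. We take the solution that stays within distance one of $x_h(t_{n-1}^-)$ on $I_n$. With $j_h(u):=\Phi(x_h(T^-))$, the discrete problem is
\begin{equation}\label{main_eq3}
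\min_{u\in\D_{N,k}}j_h(u).
\end{equation}
The degree $r$ is chosen so that the scheme is accurate for every discrete control, including the strongly oscillating ones.

\begin{lem}\label{lem-dg}
If $hr^2$ is small enough, then $j_h$ is well defined, \eqref{main_eq3} has a solution, and
\[
|j_h(u)-j(u)|\le Cr^2(Ch)^{2k+2}\qquad\forall\,u\in\D_{N,k}.
\]
Here $C$ may depend on $k$, but it does not if the data are analytic.
\end{lem}

The proof is in Appendix \ref{app_b}. We now describe the controls to be approximated.

\begin{defn}
An \emph{extremal} is a control $\bar u\in\U_{ad}$ with state $\bar x$, together with a solution $\lambda$ of
\[
\lambda'=-\Big(Df_0(\bar x)+\sum_{i=1}^m\bar u_iDf_i(\bar x)\Big)^{\!\top}\lambda,
\]
such that the switching functions $\sigma_i:=\lambda\cdot f_i(\bar x)$ satisfy
\begin{equation}\label{eq-pmp}
\sigma_i\bar u_i=-|\sigma_i|\quad\mbox{a.e. on } I,\qquad 1\le i\le m.
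\end{equation}
\end{defn}

By the maximum principle, every solution of \eqref{main_eq1}--\eqref{main_eq2} is an extremal with $\lambda(T)=\nabla\Phi(\bar x(T))$. For a solution we always use this adjoint state.

Fix $t_*\in I$ and a side of $t_*$ within $I$. Let $S$ be the set of those $i$ for which zeros of $\sigma_i$ accumulate at $t_*$ from this side. For $i\notin S$, the input $\bar u_i$ equals a constant $c_i\in\{-1,1\}$ near $t_*$ on this side. We put
\[
f:=f_0+\sum_{i\notin S}c_if_i,\qquad g_{i,0}:=f_i,\qquad g_{i,l+1}:=[g_{i,l},f]\quad(i\in S,\ l\ge0).
\]

\noindent\textbf{Assumption 1.} For every $t_*$ and every side with $S\ne\emptyset$, there are integers $q_i\ge1$, $i\in S$, such that
\begin{enumerate}
\item[(i)] the fields $g_{i,l}$ with $i\in S$ and $0\le l<q_i$ commute near $\bar x(t_*)$;
\item[(ii)] with $g_i:=g_{i,q_i-1}$, the matrix $\big(\lambda(t_*)\cdot[g_i,[g_{i'},f]](\bar x(t_*))\big)_{i,i'\in S}$ is positive definite.
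\end{enumerate}
\medskip

Condition (ii) is the strengthened generalized Legendre--Clebsch condition \cite{Goh66,Kr77}. Condition (i) is empty if $S=\{i\}$ and $q_i=1$. Otherwise it restricts the system, and it excludes, for instance, Fuller points at which the relevant brackets vanish only at the point itself. Assumption 1 holds in each of the following cases.
\begin{enumerate}
\item[(a)] The switching functions have finitely many zeros, of any multiplicity.
\item[(b)] We have $m=1$, and $\lambda\cdot[f_1,[f_1,f_0]](\bar x)>0$ wherever $\sigma_1=\sigma_1'=0$.
\item[(c)] The system is $\xi'=F(\xi,y)$, $y_i^{(q_i)}=u_i$ with arbitrary $q_i\ge1$, and the Hessian in $y$ of $\lambda_\xi\cdot F$ is positive definite along the extremal. Here $\lambda_\xi$ is the adjoint of $\xi$.
\end{enumerate}
In (c) the fields in (i) are coordinate fields. This case contains every cost $\int_IL(t,y)\,dt$ with $\pa_y^2L$ positive definite, and so the Fuller problems of all orders and their coupled tracking versions.

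The first result says that extremal controls are approximated on free meshes at the rate of smooth functions.

\begin{thm}\label{thm-1}
Let $\bar u$ be an extremal satisfying Assumption 1, and set
\[
\mathcal E_{N,k}:=\inf_{u\in\D_{N,k}}\Big(\|u-\bar u\|_{L^2(I)}^2+\Big|\int_I\sigma\cdot(u-\bar u)\,dt\Big|\Big).
\]
\begin{enumerate}
\item[(i)] For every fixed $k\ge0$, we have $\mathcal E_{N,k}\le C_kN^{-2k-2}$.
\item[(ii)] If the data are analytic and $k=\lfloor N^{1/8}\rfloor$, then $\mathcal E_{N,k}\le C\exp(-cN^\kappa)$ for some $\kappa>0$ depending on the data and the extremal.
\end{enumerate}
\end{thm}

The second result gives the same rates for the DG method.

\begin{thm}\label{thm-2}
Let $\bar u$ be a global solution of \eqref{main_eq1}--\eqref{main_eq2} satisfying Assumption 1. In both cases of Theorem \ref{thm-1} and for large $N$, problem \eqref{main_eq3} has a global solution, and every global solution $\bar u_h$ satisfies
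\[
|j_h(\bar u_h)-j(\bar u)|+|j(\bar u_h)-j(\bar u)|\le
\begin{cases}
C_kN^{-2k-2}&\mbox{in case {\rm(i)}},\\
C\exp(-cN^\kappa)&\mbox{in case {\rm(ii)}}.
\end{cases}
\]
\end{thm}

In case (ii) the discrete problem has $O(N^{5/4})$ unknowns. Since $\bar u$ need not be unique, convergence of the controls requires a further hypothesis, and a weak growth condition suffices. Let $\|w\|_{-s}$ be the $L^2(I)$ norm of the $s$-fold primitive of $w$ starting at $t=0$. Second order conditions for singular arcs are naturally expressed in such norms; see \cite{ABDL} for $s=1$.

\begin{thm}\label{thm-3}
In case {\rm(ii)} of Theorem \ref{thm-2}, suppose in addition that $j(u)-j(\bar u)\ge c\|u-\bar u\|_{-s}^{\theta}$ for all $u\in\U_{ad}$, with some integer $s\ge1$ and some $\theta>0$. Then
\[
\|\bar u_h-\bar u\|_{L^2(I)}\le C\exp(-cN^\kappa).
\]
\end{thm}

Theorem \ref{thm-ex} shows that positive definiteness in Assumption 1 cannot be weakened to semidefiniteness, even at one time.

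\section{Adjoint states and singular arcs}\label{sec-3}

In Sections \ref{sec-3} and \ref{sec-4}, we fix an extremal satisfying Assumption 1, a time $t_*$, and a side with $S\neq\emptyset$. We work on a short closed interval $I_*$ adjacent to $t_*$ on this side. Define $z_{i,l}$ for $i\in S$ and $0\le l<q_i$ by
\[
z_{i,0}'=\bar u_i,\qquad z_{i,l}'=z_{i,l-1}\quad(l\ge1),\qquad z_{i,l}(t_*)=0,
\]
and let $y_i:=z_{i,q_i-1}$. The next lemma is an iterated Goh transformation, applied to the state and the adjoint state together.

\begin{lem}\label{lem-nf}
If $I_*$ is short enough, there are a Lipschitz curve $X$ and smooth maps $G,E$, analytic if the data are, such that on $I_*$
\begin{equation}\label{eq-nf}
X'=G(X,y),\qquad y_i^{(q_i)}=\bar u_i,\qquad(-1)^{q_i}\sigma_i^{(q_i)}=E_i(X,y)\qquad(i\in S).
\end{equation}
At the point $(X(t_*),0)$, we have $E=0$ and $\pa_yE$ is positive definite.
\end{lem}

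\begin{proof}
For a vector field $a$, let $\hat a(x,\lambda)=(a(x),-Da(x)^\top\lambda)$. This lift preserves brackets, and the derivative of $\lambda\cdot b(x)$ along $\hat a$ is $\lambda\cdot[a,b](x)$. Let $\Psi_z$ be the time one flow of $\sum z_{i,l}\hat g_{i,l}$, and define $X$ by $(\bar x,\lambda)=\Psi_z(X)$. Since the fields $\hat g_{i,l}$ commute,
\[
X'=(\Psi_z^*\hat f)(X)-\sum_{i\in S}\sum_{l\le q_i-2}z_{i,l}\,\hat g_{i,l+1}(X),
\]
where $\Psi_z^*$ denotes the pullback. For $l\le q_i-2$, we have $\pa_{z_{i,l}}\Psi_z^*\hat f=\Psi_z^*\hat g_{i,l+1}=\hat g_{i,l+1}$. Hence the right hand side depends on $z$ only through $y$, and this defines $G$.

By commutativity, $(\lambda\cdot g_{i,l}(\bar x))'=-\lambda\cdot g_{i,l+1}(\bar x)$ for $l<q_i$. Thus $(-1)^{q_i}\sigma_i^{(q_i)}$ is the value of $\lambda\cdot[g_i,f]$ at $\Psi_z(X)$. By the Jacobi identity, the derivative of this value with respect to $z_{i',l}$ is
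\[
\lambda\cdot[g_{i',l},[g_i,f]]=\lambda\cdot[g_i,g_{i',l+1}].
\]
It vanishes for $l\le q_{i'}-2$, and this defines $E_i$. For $l=q_{i'}-1$ it gives the matrix in Assumption 1. Finally, $\sigma_i\in C^{q_i}(I_*)$ has zeros accumulating at $t_*$, so $\sigma_i^{(q_i)}(t_*)=0$ by Rolle's theorem.
\end{proof}

Let $S'\subset S$. An interval $J\subset I_*$ has \emph{type} $S'$ if every $\bar u_i$ with $i\in S\setminus S'$ is identically $1$ or identically $-1$ on $J$. On such an interval, we append to $X$ the variables $z_{i,l}$ with $i\in S\setminus S'$, and we keep in $y$ and $E$ only the components in $S'$. Then \eqref{eq-nf} holds on $J$ with $S'$ in place of $S$, and the last assertion of Lemma \ref{lem-nf} remains true. Only finitely many systems arise in this way, so all choices below can be made for all of them at once.

Let $J$ have type $S'\ne\emptyset$. By the implicit function theorem, $E(X,y)=0$ has a solution $y=Y(X)$ near the point corresponding to $t_*$. Set $V(X):=G(X,Y(X))$. For $\tau\in J$, we define the \emph{singular arc issued at $\tau$} by
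\[
X_\tau'=V(X_\tau),\quad X_\tau(\tau)=X(\tau),\qquad y_\tau:=Y(X_\tau),\qquad v_{\tau,i}:=y_{\tau,i}^{(q_i)}=(V^{q_i}Y_i)(X_\tau),
\]
where $V$ acts on functions as a derivation. Its control $v_\tau$ need not be admissible. After shortening $I_*$, these arcs exist on all of $I_*$, and
\begin{equation}\label{eq-smooth}
\|v_\tau^{(l)}\|_{L^\infty(I_*)}\le C_l\quad(l\ge0),\qquad\mbox{with } C_l=C^{l+1}l!\mbox{ for analytic data.}
\end{equation}
We measure the distance to the singular arcs by $\eta:=y-Y(X)$. This function is uniformly Lipschitz, and on $J$
\begin{equation}\label{eq-eta}
(-1)^{q_i}\sigma_i^{(q_i)}=(A\eta)_i,\qquad X'=V(X)+O(|\eta|).
\end{equation}
Here $A(t)=\int_0^1\pa_yE(X,Y(X)+s\eta)\,ds$ is uniformly Lipschitz, and $A\xi\cdot\xi\ge\gamma|\xi|^2$ for a fixed $\gamma>0$. Gronwall's inequality gives
\begin{equation}\label{eq-drift}
|X(t)-X_\tau(t)|\le C\Big|\int_\tau^t|\eta|\,ds\Big|\qquad(t,\tau\in J).
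\end{equation}

We shall use that the functions $v_\tau$ behave like polynomials. For fixed $K\ge3$ and $C_*$, call a scalar function $w$ of class $C^K$ \emph{tame} if
\begin{equation}\label{eq-tame}
|w^{(K)}|\le C_*\sum_{l=1}^{K-1}|w^{(l)}|.
\end{equation}

\begin{lem}\label{lem-model}
Let $\delta\in(0,1/2)$, and consider either of the following cases.
\begin{enumerate}
\item[(A)] The data are analytic, and $K$, $C_*$ and $I_*$ are suitably chosen, independently of $\delta$ and $J$.
\item[(S)] The data are smooth, $K\ge3$ is arbitrary, $C_*=0$, and $|J|\le\delta^{1/(K-2)}$.
\end{enumerate}
Then there are functions $\tilde v_\tau$, $\tau\in J$, with tame components, such that
\begin{equation}\label{eq-model}
\|v_\tau-\tilde v_\tau\|_{C^2(J)}\le C\delta,\qquad\|\tilde v_\tau-\tilde v_{\tau'}\|_{L^\infty(J)}\le C\Big|\int_\tau^{\tau'}|\eta|\,dt\Big|.
\end{equation}
\end{lem}

\begin{proof}
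By \eqref{eq-drift} and the smooth dependence on initial data, we have $\|v_\tau-v_{\tau'}\|_{C^K(I_*)}\le C|\int_\tau^{\tau'}|\eta|\,dt|$. In case (S), take for $\tilde v_\tau$ the Taylor polynomial of $v_\tau$ of degree $K-1$ at the left end of $J$.

In case (A), take $\tilde v_\tau=v_\tau$ and put $F_i=V^{q_i}Y_i$. The ring of germs of analytic functions at $X(t_*)$ is Noetherian. So for all large $K$, the germ $V^KF_i$ lies in the ideal generated by $VF_i,\dots,V^{K-1}F_i$. We shorten $I_*$ so that all singular arcs stay where these relations hold with bounded coefficients. This gives \eqref{eq-tame}.
\end{proof}

From now on constants may depend on $K$ and $C_*$. The following properties are proved in Appendix \ref{app_a}.

\begin{lem}\label{lem-tame}
Let $w$ be tame on a compact interval $P$ of length $R\le1$. Then
\begin{enumerate}
\item[(a)] $R\|w'\|_{L^\infty(P)}+R^2\|w''\|_{L^\infty(P)}\le C\osc_Pw$;
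\item[(b)] $P$ is the union of at most $C$ intervals on which $w$ is monotone;
\item[(c)] if $w\not\equiv0$ and $\theta>0$, the set $\{t\in P:|w(t)|\le\theta\sup_P|w|\}$ has measure at most $C\theta^{1/K}R$.
\end{enumerate}
\end{lem}

\section{Second order analysis}\label{sec-4}

In this section, $J$ is a closed interval of type $S'\ne\emptyset$ as in Lemma \ref{lem-model}, with $|J|\le\ell_0$, and $i$ ranges over $S'$. We use three small constants $\alpha,c_0,\ell_0\in(0,1/2)$. They are independent of $\delta$ and $J$, and $\ell_0$ is chosen last.

We cut $J$ according to the zeros of the switching functions. Let $\tau_0$ be the left end of $J$. Given $\tau_{n-1}$, let $s_n$ be the infimum of those $t\in J$ for which every $\sigma_i$ has at least $q_i+1$ distinct zeros in $[\tau_{n-1},t]$, and set $\tau_n=s_n+\delta$. We continue as long as $\tau_n$ is defined and lies in $J$. This produces finitely many \emph{blocks} $B_n=[\tau_{n-1},\tau_n]$, $1\le n\le L$, of lengths $\rho_n\ge\delta$, and one leftover interval. Some $\sigma_i$ has at most $q_i$ zeros in $[\tau_{n-1},s_n)$. Therefore \eqref{eq-pmp} gives the following property.
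\begin{enumerate}
\item[(R)] Each block, and likewise the leftover interval, is the union of an interval of length at most $\delta$ and of at most $q_i+1$ intervals of type $S'\setminus\{i\}$, for some $i\in S'$.
\end{enumerate}

We call $1,\dots,L-1$ the \emph{nodes}, and a set of consecutive nodes a \emph{run}. We put
\[
e_n:=\|\eta'\|_{L^2(B_n)},\qquad P_n:=B_n\cup B_{n+1},\qquad a_n:=e_n+e_{n+1}.
\]
For $\nu=(i,\pm)$, the function $w^n_\nu:=1\pm\tilde v_{\tau_n,i}$ is the signed distance from $\tilde v_{\tau_n,i}$ to one of the bounds. The node $n$ is \emph{$\nu$-critical} if
\begin{equation}\label{eq-crit}
\osc_{P_n}w^n_\nu>c_0\min_{P_n}|w_\nu^n|.
\end{equation}
Let $b_{\nu,n}=\osc_{P_n}w_\nu^n$ in this case and $b_{\nu,n}=0$ otherwise, and let $b_n=\max_\nu b_{\nu,n}$. Note that $a_n+b_n\le C$. Finally, set
\[
M:=\lceil2\alpha^{-1}\log(1/\delta)\rceil.
\]

\subsection{An energy estimate}

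Away from the critical nodes and from the ends of $J$, the extremal is very close to a singular arc.

\begin{lem}\label{lem-energy}
Let $\alpha,c_0,\ell_0$ be small enough. If $M<n_0<L-M$ and $b_n\le\beta$ whenever $|n-n_0|\le M$, then $a_{n_0}\le C(\beta+\delta)$.
\end{lem}

\begin{proof}
Until the three constants are fixed in Step 4, $C$ does not depend on them.

\emph{Step 1: estimates on a block.} Let $B$ be a block, $\rho=|B|$ and $e=\|\eta'\|_{L^2(B)}$. By Rolle's theorem, each $\sigma_i^{(l)}$ with $l\le q_i$ has a zero in $B$. In particular each component of $A\eta$ has one, so
\[
\|\eta\|_{L^\infty(B)}\le C\rho^{1/2}\|(A\eta)'\|_{L^2(B)}\le C\rho^{1/2}e+C\rho\|\eta\|_{L^\infty(B)}.
\]
For small $\ell_0$, this and Poincar\'e's inequality yield
\begin{equation}\label{eq-poin}
\|\eta\|_{L^\infty(B)}\le C\rho^{1/2}e,\qquad\|\sigma_i^{(l)}\|_{L^2(B)}\le C\rho^{q_i+1-l}e\quad(0\le l\le q_i+1).
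\end{equation}
Now fix a node $n$, and write $v=v_{\tau_n}$, $\tilde v=\tilde v_{\tau_n}$ and $\zeta=y-y_{\tau_n}$. Then
\[
\zeta_i^{(q_i)}=\bar u_i-v_i,\qquad\zeta-\eta=Y(X)-Y(X_{\tau_n}).
\]
If $B$ is one of the two blocks of $P_n$, then $\tau_n$ is an end of $B$. Hence \eqref{eq-eta}, \eqref{eq-drift} and \eqref{eq-poin} give
\begin{equation}\label{eq-zeta}
\|\zeta\|_{L^2(B)}+\|\zeta'-\eta'\|_{L^2(B)}\le C\rho e.
\end{equation}
Integrals over $P_n$ will be estimated on each block separately, so the two lengths need not be comparable.

\emph{Step 2: the sign condition.} Fix a smooth nondecreasing function $\vartheta$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Let $\varphi_n$ equal $\vartheta((t-\tau_{n-1})/\rho_n)$ on $B_n$, equal $1-\vartheta((t-\tau_n)/\rho_{n+1})$ on $B_{n+1}$, and vanish elsewhere. We have the following form of Kato's inequality:
\begin{equation}\label{eq-kato}
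\int(\varphi_n\sigma_i')'\,\bar u_i\,dt\ge0.
\end{equation}
Indeed, $\sigma_i\in W^{2,\infty}$, so the integrand vanishes a.e.\ on $\{\sigma_i=0\}$. By \eqref{eq-pmp}, a component $(t',t'')$ of $\{\sigma_i\ne0\}$ in the interior of $P_n$ contributes $\varphi_n(t')|\sigma_i'(t')|+\varphi_n(t'')|\sigma_i'(t'')|$.

We insert $\bar u_i=v_i+\zeta_i^{(q_i)}$ in \eqref{eq-kato} and integrate by parts to find
\[
\int(-1)^{q_i}(\varphi_n\sigma_i')^{(q_i)}\zeta_i'\,dt\le\int\sigma_i(\varphi_nv_i')'\,dt.
\]
By \eqref{eq-poin}, $\|(\varphi_n\sigma_i')^{(q_i)}\|_{L^2(B)}\le Ce$ on each block. So \eqref{eq-zeta} gives
\begin{equation}\label{eq-local}
\int(-1)^{q_i}(\varphi_n\sigma_i')^{(q_i)}\eta_i'\,dt\le C\ell_0a_n^2+\int|\sigma_i|\,|(\varphi_nv_i')'|\,dt.
\end{equation}

\emph{Step 3: the last term of \eqref{eq-local}.} We claim that
\begin{equation}\label{eq-source}
\int|\sigma_i|\,|(\varphi_nv_i')'|\,dt\le Cc_0a_n^2+C(b_n+\delta)a_n.
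\end{equation}
Let $R=|P_n|$ and $\Theta=R^{-2}\varphi_n+R^{-1}|\varphi_n'|$. This is a smooth function with compact support in the interior of $P_n$, and $|\Theta^{(l)}|\le C\rho^{-2-l}$ on each block for $l\le q_i$. Lemma \ref{lem-tame}(a), \eqref{eq-model} and \eqref{eq-poin} give
\begin{equation}\label{eq-theta}
|(\varphi_nv_i')'|\le C\Big(\osc_{P_n}\tilde v_i+\delta\Big)\Theta,\qquad\int_B\Theta|\sigma_i|\,dt\le C\rho^{q_i-1/2}e\le Ce.
\end{equation}
This proves \eqref{eq-source} if $n$ is $(i,+)$-critical or $(i,-)$-critical. Otherwise $\osc_{P_n}\tilde v_i\le c_0\mu$, where $\mu=\min_{P_n}\big|1-|\tilde v_i|\big|$. It then suffices to show, for $\mu>0$, that
\begin{equation}\label{eq-margin}
\mu\int\Theta|\sigma_i|\,dt\le Ca_n^2+C\delta a_n.
\end{equation}
By continuity there are two cases.

Suppose that $|\tilde v_i|\le1-\mu$ on $P_n$. Then $\mu|\sigma_i|\le-\sigma_i(\bar u_i-\tilde v_i)$ by \eqref{eq-pmp}, and $\bar u_i-\tilde v_i=\zeta_i^{(q_i)}+O(\delta)$. Hence
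\[
\mu\int\Theta|\sigma_i|\,dt\le\int|(\Theta\sigma_i)^{(q_i)}|\,|\zeta_i|\,dt+C\delta a_n.
\]
On each block, $\|(\Theta\sigma_i)^{(q_i)}\|_{L^2(B)}\le C\rho^{-1}e$ and $\|\zeta\|_{L^2(B)}\le C\rho e$. This gives \eqref{eq-margin}.

Suppose that $|\tilde v_i|\ge1+\mu$ on $P_n$. Then $\bar u_i-\tilde v_i$ has a constant sign and modulus at least $\mu$. We integrate it against a nonnegative bump of integral one, rescaled to the block $B$, and move the $q_i$ derivatives onto the bump. This yields
\[
\mu\le C\rho^{-q_i-1/2}\|\zeta\|_{L^2(B)}+C\delta\le C\rho^{1/2-q_i}e+C\delta.
\]
Multiplying by the second estimate in \eqref{eq-theta} and adding over the two blocks, we obtain \eqref{eq-margin} again.

\emph{Step 4: summation.} Let $\omega_n=\exp(-\alpha|n-n_0|)$ and $\chi=\sum_{n=1}^{L-1}\omega_n\varphi_n$. We multiply \eqref{eq-local} by $\omega_n$ and sum over $n$ and $i$. The left hand side becomes
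\[
\sum_i\int(-1)^{q_i}(\chi\sigma_i')^{(q_i)}\eta_i'\,dt.
\]
On $B_n$ with $2\le n\le L-1$, we have $\varphi_{n-1}+\varphi_n=1$. Hence $\omega_n/2\le\chi\le2\omega_n$ there, and $|\chi^{(l)}|\le C\alpha\omega_n\rho_n^{-l}$ for $1\le l\le q_i$. By \eqref{eq-eta}, the terms in which $\chi$ is not differentiated add up to $\chi(A\eta)'\cdot\eta'$. Thus, by \eqref{eq-poin}, the block $B_n$ contributes at least
\[
(\gamma/2-C\alpha-C\ell_0)\,\omega_ne_n^2\ge\gamma\omega_ne_n^2/4
\]
for small $\alpha$ and $\ell_0$. The blocks $B_1$ and $B_L$ contribute at least $-C(\omega_1+\omega_{L-1})$, because $e_1,e_L\le C$. Using \eqref{eq-source}, we arrive at
\[
\sum_{n=1}^{L-1}\omega_na_n^2\le C(c_0+\ell_0)\sum_{n=1}^{L-1}\omega_na_n^2+C\sum_{n=1}^{L-1}\omega_n(b_n+\delta)a_n+C(\omega_1+\omega_{L-1}).
\]
For small $c_0$ and $\ell_0$, Young's inequality gives
\[
a_{n_0}^2\le C\sum_{n=1}^{L-1}\omega_n(b_n+\delta)^2+C(\omega_1+\omega_{L-1}).
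\]
Since $b_n\le C$ for all $n$ and $\exp(-\alpha M)\le\delta^2$, the lemma follows.
\end{proof}

\subsection{The number of critical nodes}

A single tame function has boundedly many sign changes. However, each critical node may push the extremal towards a different singular arc, whose control meets the bounds at new times. The next lemma limits this cascade.

\begin{lem}\label{lem-count}
If $\ell_0$ is small enough, then at most $CM^{p_0}$ nodes satisfy $b_n>\delta$, where $p_0$ is independent of $\delta$ and $J$.
\end{lem}

\begin{proof}
For a run $W$, let $P(W)=\bigcup_{n\in W}P_n$, and call an index $\nu$ \emph{active} on $W$ if $b_{\nu,n}>\delta$ for some $n\in W$. For $\ell\le\ell_0$, let $Q(s,\ell)$ be the largest number of nodes with $b_n>\delta$ in a run $W$ that has $|P(W)|\le\ell$ and at most $s$ active indices. Then $Q$ is nondecreasing in $\ell$, and $Q(s,\ell)=0$ if $s=0$ or $\ell<\delta$. We shall prove that, for $s\ge1$ and $\delta\le\ell\le\ell_0$,
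\begin{equation}\label{eq-rec}
Q(s,\ell)\le CM^2+C\,Q\big(s,\ell^{1+1/(4K)}\big)+CM\,Q(s-1,\ell).
\end{equation}

Let $W_0$ be a run as in the definition of $Q(s,\ell)$. Define $W_{l+1}$ by removing $M$ nodes from each end of $W_l$, and let $\beta_l=\max_{W_l}b_n$, with $\beta_l=0$ if $W_l$ is empty. Take the first $l$ such that $\beta_{l+1}\le\delta$ or $\beta_{l+1}>\beta_l/2$. Since $\beta_0\le C$, we have $l\le CM$, so $W:=W_{l+1}$ omits at most $CM^2$ nodes of $W_0$. If $\beta:=\beta_{l+1}\le\delta$, we are done. Otherwise $\beta_l<2\beta$, and Lemma \ref{lem-energy} and \eqref{eq-poin} give $|\eta|\le C\beta$ on $P(W)$.

Choose $n_0\in W$ and $\nu$ with $b_{\nu,n_0}=\beta$, and set $w=w_\nu^{n_0}$. Then $\nu$ is active, $w$ is tame, and $\sup_{P(W)}|w|\ge\beta/2$. By \eqref{eq-model},
\begin{equation}\label{eq-close}
\|w_\nu^n-w\|_{L^\infty(J)}\le C\ell\beta\qquad(n\in W).
\end{equation}
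Let $\ep=\ell^{1/2}\beta$ and $Z=\{t\in P(W):|w(t)|\le\ep\}$. By Lemma \ref{lem-tame}(b) and (c), the set $Z$ has at most $C$ components, each of length at most
\[
C\ell^{1+1/(2K)}\le\ell^{1+1/(4K)}.
\]
The nodes of $W$ with $P_n\subset Z$ therefore form at most $C$ runs, which account for the second term in \eqref{eq-rec}.

Next let $n\in W$ be $\nu$-critical, with $P_n\not\subset Z$. We claim that $\psi:=\log\max\{|w|,\ep/2\}$ has oscillation at least $\log(1+c_0/2)$ on $P_n$. This is clear if $\min_{P_n}|w|\le\ep/2$, because $\max_{P_n}|w|>\ep$. Otherwise $w$ has a constant sign on $P_n$, and \eqref{eq-crit} and \eqref{eq-close} give, for small $\ell_0$,
\[
\osc_{P_n}w\ge c_0\min_{P_n}|w|-C\ell^{1/2}\ep\ge\frac{c_0}2\min_{P_n}|w|.
\]
The claim follows. By Lemma \ref{lem-tame}(b), and since $|w|\le C$ and $\ep\ge\delta^{3/2}$, the total variation of $\psi$ on $P(W)$ is at most $CM$. Each block lies in at most two of the sets $P_n$, so there are at most $CM$ such nodes.

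The remaining nodes of $W$ form at most $CM$ runs, and $\nu$ is not active on any of them. This proves \eqref{eq-rec}.

Starting from $\ell_0$, the map $\ell\mapsto\ell^{1+1/(4K)}$ produces a value below $\delta$ after at most $C\log M$ steps. Iterating \eqref{eq-rec}, we thus obtain
\[
Q(s,\ell_0)\le CM^{p_1}\big(1+Q(s-1,\ell_0)\big)
\]
for some $p_1$. Since there are at most $2m$ indices $\nu$, the lemma follows.
\end{proof}

\section{Existence and convergence results}\label{sec-5}

We first combine the two lemmas into a description of the extremal.

\begin{thm}\label{thm-str}
Let $\bar u$ be an extremal satisfying Assumption 1. There is an integer $q\ge1$ with the following property. For every $\delta\in(0,1/2)$, there are a partition of $I$ into at most $\cN(\delta)$ intervals and a function $v^\delta:I\to\R^m$ such that
\begin{enumerate}
\item[(a)] on each interval, $v^\delta$ satisfies the bounds \eqref{eq-smooth};
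\item[(b)] on each interval and for each $i$, either $v_i^\delta$ is a constant in $\{-1,0,1\}$, or $|\sigma_i|\le C\delta$;
\item[(c)] $|v_i^\delta|\le1+C\delta^{1/(q+2)}$ for all $i$, and $\|\bar u-v^\delta\|_{L^1(I)}\le C\delta^{1/(q+2)}$.
\end{enumerate}
For any fixed $\ep>0$, one can take $\cN(\delta)=C\delta^{-\ep}$, with constants depending on $\ep$. For analytic data, one can take $\cN(\delta)=C\log^p(1/\delta)$ for some $p\ge1$.
\end{thm}

\begin{proof}
By compactness, $I$ is covered by finitely many intervals $I_*$ as in Section \ref{sec-3} and intervals on which $\bar u$ is constant with components $\pm1$. Let $q\ge1$ bound all the $q_i$ that occur.

Call an interval \emph{regular} if it carries a function $v$ obeying \eqref{eq-smooth} such that, for each $i$, either $\bar u_i=v_i$ is a constant $\pm1$, or
\begin{equation}\label{eq-reg}
|\sigma_i|\le C\delta,\qquad\bar u_i-v_i=\zeta_i^{(q_i)}\quad\mbox{with }|\zeta_i|\le C\delta.
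\end{equation}
Let $J$ be an interval of type $S'$ that meets the length restrictions of Section \ref{sec-4}. We claim that $J$ splits into at most $(CM^{p_0+1})^{|S'|}$ intervals, each of which is regular or has length at most $\delta$.

This is clear for $S'=\emptyset$. Otherwise, Lemmas \ref{lem-energy} and \ref{lem-count} show that $e_n\le C\delta$ for all but $CM^{p_0+1}$ blocks. The blocks with $e_n\le C\delta$ thus form at most $CM^{p_0+1}$ intervals. On each of these, $|\eta|+|\sigma_i|\le C\delta$ for $i\in S'$, by \eqref{eq-poin}. By \eqref{eq-drift}, the singular arc issued at its left end shows that this interval is regular. To the other blocks and to the leftover interval, we apply (R) and induction on $|S'|$. The claim follows.

For analytic data, we divide each $I_*$ into boundedly many intervals of length at most $\ell_0$ and apply the claim with $S'=S$. For smooth data, we do the same with $C\delta^{-1/(K-2)}$ intervals, where $1/(K-2)<\ep$. In both cases we get a partition of $I$ into at most $\cN(\delta)$ intervals, each regular or of length at most $\delta$. We may assume that $\ep<\frac1{q+1}-\frac1{q+2}$.

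Put $\varrho=\delta^{1/(q+1)}>\delta$. Let $v^\delta=v$ on the intervals of length at least $\varrho$, which are regular, and let $v^\delta=0$ on the others. Then (a) and (b) hold. If $\phi$ is smooth with compact support in the interior of one of the long intervals, \eqref{eq-reg} gives
\begin{equation}\label{eq-weak}
\Big|\int(\bar u_i-v_i^\delta)\phi\,dt\Big|\le C\delta\|\phi\|_{W^{q,1}}.
\end{equation}
For a nonnegative bump $\phi$ of integral one and width $\varrho$, the right hand side is at most $C\delta\varrho^{-q}=C\varrho$. Since $v^\delta$ is uniformly Lipschitz on each interval, we obtain $|v_i^\delta|\le1+C\varrho$. In the same way, $|v^\delta-v^{\delta/2}|\le C\varrho$ on every interval of length at least $\varrho$ in the common refinement of the partitions for $\delta$ and $\delta/2$. Hence
\[
\|v^\delta-v^{\delta/2}\|_{L^1(I)}\le C\cN(\delta/2)\varrho\le C\delta^{1/(q+2)}.
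\]
So $v^{\delta/2^l}$ converges in $L^1(I)$ as $l\to\infty$, to a limit within $C\delta^{1/(q+2)}$ of $v^\delta$.

To identify the limit, fix a smooth $\phi$ and cut it off in the $\varrho$-neighborhoods of the partition points. Then \eqref{eq-weak} gives $|\int_I(\bar u_i-v_i^\delta)\phi\,dt|\le C_\phi\,\cN(\delta)\varrho$, which tends to zero with $\delta$. The limit is therefore $\bar u$, and (c) is proved.
\end{proof}

We can now prove the results of Section \ref{sec-2}.

\begin{proof}[Proof of Theorem \ref{thm-1}]
We may assume that $N$ is large. Write $\delta'=\delta^{1/(q+2)}$. In case (i), we choose $\delta$ so that $\delta'=N^{-2k-2}$. In case (ii), we choose $\delta=\exp(-cN^{1/p})$. Taking $\ep$, respectively $c$, small enough, we have $\cN(\delta)\le N/2$. We add the nodes of a uniform mesh with $\lceil N/2\rceil$ cells to the partition of Theorem \ref{thm-str}. The resulting mesh has at most $N$ cells, all of length at most $h$.

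By Theorem \ref{thm-str}(a), the Taylor polynomial $\pi$ of degree $k$ of $v^\delta$ on a cell satisfies $|\pi-v^\delta|\le(Ch)^{k+1}$. Here $C$ is independent of $k$ in case (ii). Let $\varepsilon_1=(Ch)^{k+1}+C\delta'$, so that $|\pi_i|\le1+\varepsilon_1$. On each cell, set $u_i=v_i^\delta$ if this is a constant in $\{-1,0,1\}$, and $u_i=\pi_i/(1+\varepsilon_1)$ otherwise. Then $u\in\D_{N,k}$ and $|u-v^\delta|\le C\varepsilon_1$. Moreover, $|\sigma_i|\le C\delta$ wherever $u_i\ne v_i^\delta$. Theorem \ref{thm-str}(c) now gives
\[
\|u-\bar u\|_{L^2(I)}^2\le C(\varepsilon_1^2+\delta'),\qquad\Big|\int_I\sigma\cdot(u-\bar u)\,dt\Big|\le C\delta'.
\]
This proves (i), and it proves (ii) with $\kappa=\min\{1/p,1/8\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2}]
In both cases $hr^2\to0$ as $N\to\infty$. So Lemma \ref{lem-dg} provides a solution of \eqref{main_eq3}, and it shows that $\varepsilon_2:=\sup_{\D_{N,k}}|j_h-j|$ obeys the asserted bound.

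Let $x$ be the state of $u\in\U_{ad}$. Gronwall's inequality gives $\|x-\bar x\|_{L^\infty(I)}\le C\|u-\bar u\|_{L^1(I)}$. As the system is affine in the control, the adjoint equation gives
\[
\big(\lambda\cdot(x-\bar x)\big)'=\sigma\cdot(u-\bar u)+O\big(|x-\bar x|^2+|x-\bar x||u-\bar u|\big).
\]
Integrating and using $\lambda(T)=\nabla\Phi(\bar x(T))$, we find
\[
j(u)-j(\bar u)\le\int_I\sigma\cdot(u-\bar u)\,dt+C\|u-\bar u\|_{L^1(I)}^2.
\]
Consequently
\[
j(\bar u)\le j(\bar u_h)\le j_h(\bar u_h)+\varepsilon_2\le\inf_{\D_{N,k}}j+2\varepsilon_2\le j(\bar u)+C\mathcal E_{N,k}+2\varepsilon_2,
\]
and Theorem \ref{thm-1} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-3}]
Let $u$ be the control constructed for Theorem \ref{thm-1}(ii), and let $w=\bar u_h-u$. By Theorems \ref{thm-1} and \ref{thm-2} and the growth condition, $\|w\|_{-s}\le\varepsilon_3:=C\exp(-cN^\kappa)$. The function $w$ is bounded, and it is polynomial of degree at most $k$ on each of at most $2N$ intervals. So its total variation is at most $CN(k+1)$.

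The $s$-th difference quotient with step $\varrho$ of the $s$-fold primitive of $w$ is a weighted average of $w$ over $[t,t+s\varrho]$. Comparing $w$ with this average, we get
\[
\|w\|_{L^1(I)}\le CN(k+1)\varrho+C\varrho^{-s}\varepsilon_3.
\]
We take $\varrho=\varepsilon_3^{1/(s+1)}$ and use $\|w\|_{L^2}^2\le C\|w\|_{L^1}$. Together with the bound on $u-\bar u$, this gives the result with a smaller $c$.
\end{proof}

\section{An example with a degenerate Legendre--Clebsch coefficient}\label{sec-6}

On the time interval $[-1,0]$, let $\bar z(t)=a\,t^6\sin(1/t)$. Then $\bar z'''=a\cos(1/t)+O(|t|)$, and we fix $a>0$ so small that $|\bar z'''|\le1/2$. Consider the convex problem
\begin{equation}\label{eq-ex}
\mbox{Minimize } j(u)=\int_{-1}^0(\mathcal Lz)^2\,dt,\qquad\mathcal Lz:=t^4z''-10t^3z'+(30t^2+1)z,
\end{equation}
subject to $z'''=u$ and $|u|\le1$, where $z,z',z''$ agree with $\bar z,\bar z',\bar z''$ at $t=-1$. Its data are polynomials. With $q_1=1$, condition (i) of Assumption 1 is empty, and the coefficient in (ii) is $2t^8$. It is positive except at the final time.

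\begin{thm}\label{thm-ex}
The unique solution of \eqref{eq-ex} is $\bar u=\bar z'''$. Let $u$ be an admissible piecewise polynomial control, on any mesh and with any degrees, having $D$ coefficients in total. Then, for large $D$,
\[
j(u)-j(\bar u)\ge cD^{-16},\qquad\|u-\bar u\|_{L^1}\ge cD^{-1}.
\]
\end{thm}

\begin{proof}
If $z=t^5w$, then $\mathcal Lz=t^9(w''+t^{-4}w)$. The equation $w''+t^{-4}w=0$ has the solutions $t\sin(1/t)$ and $t\cos(1/t)$, whose Wronskian is one. Hence $j(\bar u)=0$. For any admissible $u$ and $t<0$, variation of constants gives
\[
|z(t)-\bar z(t)|\le t^6\int_{-1}^ts^{-8}|\mathcal Lz(s)|\,ds\le t^{-2}j(u)^{1/2}.
\]
In particular the solution is unique.

At the points $s_n=-1/(n\pi+\pi/2)$, the values of $\bar z$ alternate in sign and have modulus $as_n^6$. If $j(u)^{1/2}<as_{D+4}^8$, then $z$ also alternates in sign at $s_1,\dots,s_{D+4}$. Then $u=z'''$ changes sign at least $D$ times. But a piecewise polynomial with $D$ coefficients changes sign at most $D-1$ times. This proves the first bound.

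For the second, consider the $2D$ intervals $\{2\pi n\le1/|t|\le2\pi(n+1)\}$ with $D\le n<3D$. On at least $D$ of them, $u$ does not change sign. Each of these contributes at least $cD^{-2}$ to $\|u-\bar u\|_{L^1}$.
\end{proof}

\appendix

\section{Properties of tame functions}\label{app_a}

\begin{proof}[Proof of Lemma \ref{lem-tame}]
Since $R\le1$, rescaling $P$ to $[0,1]$ preserves \eqref{eq-tame}. By Gronwall's inequality, $\sum_{l=1}^{K-1}|w^{(l)}|$ is everywhere comparable to its maximum $\Lambda$. If $\Lambda=0$, then $w$ is constant and the assertions are clear. Otherwise $w',\dots,w^{(K-1)}$ are Lipschitz with constant $C\Lambda$. So $[0,1]$ splits into boundedly many equal intervals, on each of which $|w^{(l)}|\ge c\Lambda$ for some $1\le l<K$. Rolle's theorem gives (b).

In such an interval, a set of measure $\mu>0$ contains $l+1$ points at mutual distances at least $\mu/(2l)$. If $|w-\xi|\le\ep$ on this set for a constant $\xi$, the $l$-th divided difference at these points gives $c\Lambda\le C\ep\mu^{-l}$. Therefore
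\[
\big|\{t\in[0,1]:|w(t)-\xi|\le\ep\}\big|\le C(\ep/\Lambda)^{1/K}\qquad(\xi\in\R,\ \ep>0).
\]
Taking $\xi=w(0)$ and $\ep=\osc w$, we get $\Lambda\le C\osc w$, which gives (a).

In (c) we may assume that $\theta<1/2$ and that the set is not empty. Then $\sup|w|\le2\osc w\le2\Lambda$, and we take $\xi=0$ and $\ep=\theta\sup|w|$.
\end{proof}

\section{Uniform accuracy of the DG discretization}\label{app_b}

\begin{proof}[Proof of Lemma \ref{lem-dg}]
We rescale a cell to $[0,1]$, write $F(x,u)=f_0(x)+\sum u_if_i(x)$, and let $x^-$ be the incoming value, which we take in a fixed bounded set. As in \cite{SS00}, let $\Pi$ be the projection onto polynomials of degree at most $r$ that preserves the value at $1$ and the moments of order less than $r$. Integration by parts shows that \eqref{eq-dg} is equivalent to
\begin{equation}\label{eq-fix}
x_h=\Pi\Big(x^-+h_n\int_0^{\,\cdot}F(x_h,u)\,ds\Big).
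\end{equation}
We have $\Pi w=\Pi_0w+(w(1)-\Pi_0w(1))L_r$, where $\Pi_0$ is the $L^2$ projection onto polynomials of degree less than $r$, and $L_r$ is the Legendre polynomial with $L_r(1)=1$. Expansion in Legendre polynomials gives $\|\Pi_0w\|_{L^\infty}\le r^2\|w\|_{L^\infty}$, so $\Pi$ has norm at most $2r^2+1$ in $C[0,1]$.

If $hr^2$ is small, the right hand side of \eqref{eq-fix} is thus a contraction with constant $1/2$ on the unit ball of $C[0,1]$ around $x^-$. Its fixed point depends continuously on $x^-$, on $h_n\ge0$ and on the rescaled polynomial $u$.

Let $x(s;\ep)$ solve $\pa_sx=\ep F(x,u(s))$ with $x(0;\ep)=x^-$, and let $x_l(s)$ be its Taylor coefficients in $\ep$ at $\ep=0$. Comparing powers of $\ep$, we see by induction that $x_l$ is a polynomial in $s$ of degree at most $l(k+1)$. So $\Pi x_l=x_l$ for $l\le2k+1$. For $x=x(\cdot\,;h_n)$, we have
\[
\Big\|x-\sum_{l\le2k+1}h_n^lx_l\Big\|_{L^\infty}\le(Ch)^{2k+2},
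\]
uniformly for $|u_i|\le1$. For smooth data this is Taylor's theorem, with $C$ depending on $k$. For analytic data, $x(s;\ep)$ is holomorphic and bounded in a fixed disc in $\ep$, and Cauchy's estimates give a constant independent of $k$. It follows from \eqref{eq-fix} that
\[
\|x_h-x\|_{L^\infty}\le2\|\Pi x-x\|_{L^\infty}\le Cr^2(Ch)^{2k+2}.
\]
Since $\Pi$ preserves the value at $1$,
\[
|x_h(1)-x(1)|\le Ch_n\|x_h-x\|_{L^\infty}\le Ch_nr^2(Ch)^{2k+2}.
\]
Summing over the cells with the discrete Gronwall inequality, we find that the nodal errors are at most $Cr^2(Ch)^{2k+2}$. By induction on $n$, this also keeps the incoming values in a fixed bounded set, and it proves the estimate for $j_h-j$.

Finally, the admissible cell lengths and rescaled polynomials form a compact set on which $j_h$ is continuous. Hence \eqref{main_eq3} has a solution.
\end{proof}

\end{document}
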